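# The Exact Cost of Individual Effects in ℓ₁ Penalized Negative Binomial Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study negative binomial regression (NBR) with shape parameter $r$ for $n$ individuals observed in $T$ periods, each with an arbitrary individual effect. We prove that these effects inflate the Cramér–Rao variance by exactly the factor $1+1/(rT)$: an explicit estimator never loses more, and no estimator can guarantee to lose less. This holds for $T=2$, and for $T\ge3$ when the means of each individual differ by less than a factor of two. The estimator starts from a convex $\ell_1$ penalized fit, allows $p\gg n$, and requires no knowledge of $r$ or of the effects.

*Keywords:* negative binomial regression, fixed effects, incidental parameters, $\ell_1$ consistency, efficiency bound

## 1. Introduction

Counts are often recorded several times for the same unit, as with doctor visits per person and year, or patents per firm and year. They are usually overdispersed, and the NBR is the standard model for them (Cameron and Trivedi, 2013). With $p$ covariates, of which $s$ are active, Xie and Xiao (2020) obtained an $\ell_1$ error of order $s\sqrt{(\log p)/n}$ for the $\ell_1$ penalized NBR. Zhang and Jia (2022) treated the elastic net, and Li et al. (2022) treated heterogeneous dispersion.

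These results concern a single cross-section. The application of Xie and Xiao, however, is the German health care panel of Riphahn et al. (2003), which they fit one year at a time. A person's underlying health is persistent, unobserved and related to covariates such as insurance status. A panel allows us to remove it by giving every person a separate effect. This adds $n$ parameters that are neither sparse nor consistently estimable (Neyman and Scott, 1948).

In Poisson regression the effects cost nothing beyond the Cramér–Rao bound, since conditioning on individual totals removes them (Hausman et al., 1984; Hahn, 1997). For the NBR none of the usual methods has such a guarantee.

- The conditional negative binomial model of Hausman et al. (1984) does not remove effects in the mean (Allison and Waterman, 2002; Greene, 2007).
- Maximum likelihood with individual dummies was recommended by Allison and Waterman on the basis of simulations.
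- The Poisson estimator remains consistent (Wooldridge, 1999), but its variance can be an arbitrarily large multiple of the Cramér–Rao bound (Section 3).

The difficulty is that the efficient weights in the NBR depend on the effects.

The main goal of this paper is to determine how much must be lost. We construct a bounded estimating function that does not involve the effect. For every value of the effect, it has mean zero, its derivative equals the Fisher information, and its variance is at most $1+1/(rT)$ times that information. We show that no estimator improves on this constant. We then attain it in sparse high-dimensional models with unknown $r$. For $T\ge3$ the exact result needs a balance condition on the means. Without it we still construct estimating functions that lose a factor $1+O(1/r)$ for fixed $T$.

The closest earlier work is of three kinds. Functional differencing describes the moment conditions that are free of individual effects (Bonhomme, 2012; Bonhomme et al., 2025), but the efficient choice generally depends on the unknown distribution of the effects. Projected scores remove the effects up to a given order (Waterman and Lindsay, 1996; Bonhomme et al., 2026). Finally, it is classical that the Cramér–Rao bound can be unattainable with many nuisance parameters (Kumon and Amari, 1984; Lindsay, 1985). In particular, our constant is the loss from passing to ratios of gamma variables, which is $3/2$ for exponential pairs (see Battey and Cox, 2020). Counts have no such scale invariance. To our knowledge, the estimating function, and the fact that this constant bounds the loss at every count level, are new.

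Section 2 gives the model, the estimators and the theorems. Section 3 contains an exact numerical comparison, and Section 4 concludes. All proofs are in the appendices.

### 1.1. Notations

We write $(r)_k=r(r+1)\cdots(r+k-1)$. For matrices, $\|\cdot\|$ is the spectral norm and $\preceq$ is the positive semidefinite order. In $\mathbb R^T$, the $e_t$ are the coordinate vectors, $\mathcal H$ is the space of vectors with sum zero, and $P$ is the orthogonal projection onto $\mathcal H$. For $w\in(0,\infty)^T$ let

$$\mathcal C(w)=\operatorname{diag}(w)-\frac{ww^\top}{\sum_t w_t}.$$

Then

$$x^\top\mathcal C(w)x=\min_{b\in\mathbb R}\sum_t w_t(x_t-b)^2=\sum_{t<l}\frac{w_tw_l}{\sum_j w_j}(x_t-x_l)^2. \tag{1.1}$$

The matrix $\mathcal C(w)$ annihilates constants, and on $\mathcal H$ it is the inverse of $P\operatorname{diag}(1/w)P$. Hence its eigenvalues on $\mathcal H$ lie in $[\min w,\max w]$.

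## 2. Model and main theorems

### 2.1. Model and penalized negative binomial regression

Let $\mathrm{NB}(r,\mu)$ be the law with mean $\mu$ and masses

$$\frac{(r)_y}{y!}\,q^y(1-q)^r,\qquad q=\frac{\mu}{r+\mu}.$$

For $i\le n$ and $t\le T$, where $T\ge 2$, we observe independent counts

$$y_{it}\sim\mathrm{NB}(r,\mu_{it}),\qquad \mu_{it}=a_i\,h_{it}(\beta^*),\qquad h_{it}(\beta)=e^{x_{it}^\top\beta}.$$

The covariates $x_{it}\in\mathbb R^p$ are fixed. The effects $a_i>0$ are arbitrary unknown numbers, which may depend on the covariates in any way.

The Fisher information for $\log\mu_{it}$ is $w_{it}=rq_{it}$. Let $X_i$ be the matrix with rows $x_{it}^\top$. After eliminating the $a_i$, the Fisher information for $\beta$ is $n\mathcal I$, where

$$\mathcal I=\frac1n\sum_{i=1}^n X_i^\top\mathcal C(w_i)X_i .$$

For a set $S$ of coordinates, $\mathcal I_S$ denotes the corresponding principal submatrix. Thus $\mathcal I_S^{-1}/n$ is the Cramér–Rao bound when $S$ is known to contain the support of $\beta^*$.

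**The estimating function.** Consider one individual, with counts $y$ and a vector $h\in(0,\infty)^T$. Put $\rho=rT$ and $N=\mathcal C(h)$, and define

$$\psi(y;h,r)=(\rho+1)\int_0^1(1-u)^{\rho}\sum_{t:\,y_t\ge1}y_t\prod_{l=1}^T\Big(I-\frac{uN}{h_l}\Big)^{y_l-1\{l=t\}}\frac{Ne_t}{h_t}\,du. \tag{2.1}$$

This vector lies in $\mathcal H$ and does not change when $h$ is rescaled. As $r\to\infty$ it tends to the conditional Poisson score $y-h\sum_ty_t/\sum_th_t$.

We call $h$ *balanced* if $\|\mathcal C(h)\|\le2\min h$. For $T=2$ every $h$ is balanced, because $\|\mathcal C(h)\|=2h_1h_2/(h_1+h_2)$. For any $T$, it suffices that $\max h\le2\min h$.

**The penalized estimator.** Given two counts $y,y'$ and $\theta\in\mathbb R$, draw independently

$$\tilde y\sim\mathrm{Bin}(y,\,1\wedge e^{-\theta}),\qquad \tilde y'\sim\mathrm{Bin}(y',\,1\wedge e^{\theta}), \tag{2.2}$$

and let

$$g(\theta;y,y')=\mathbb E\,\frac{\tilde y'-\tilde y}{\tilde y+\tilde y'+1},$$

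where the expectation is over the thinning only. When $\theta$ is the true log ratio of the two means, the thinned counts are exchangeable. This is a count analogue of the trimming of Honoré (1992). Resampling counts to a common mean also appears in Li and Tibshirani (2013).

The function $g$ is continuous and nondecreasing in $\theta$, and $|g|\le1$. Therefore

$$L(\beta)=\frac{2}{nT(T-1)}\sum_{i}\sum_{t<l}\int_0^{(x_{it}-x_{il})^\top\beta}g(\theta;y_{it},y_{il})\,d\theta$$

is convex. We set

$$\hat\beta\in\arg\min_\beta\,\{L(\beta)+\lambda\|\beta\|_1\}. \tag{2.3}$$

**The final estimator.** Apply (2.2) to $(y_{it},y_{il})$ with $\theta=(x_{it}-x_{il})^\top\hat\beta$, and write $\Sigma=\tilde y+\tilde y'$. Let $G_1$ and $G_2$ be the averages, over $i$ and $t<l$, of the thinning expectations of

$$\frac{\tilde y\tilde y'}{\Sigma(\Sigma-1)}\,1\{\Sigma\ge2\}\qquad\text{and}\qquad1\{\Sigma\ge2\}.$$

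Put $\hat r=2G_1/(G_2-4G_1)$, with $\hat r=1$ if this is not a positive number.

Given a set $\hat S$ of selected coordinates, let $\bar\beta$ be $\hat\beta$ with the other coordinates set to zero. Define

$$U(\beta,r')=\frac1n\sum_i X_{i,\hat S}^\top\,\psi(y_i;h_i(\beta),r'),\qquad \hat H=-\frac{\partial U}{\partial\beta_{\hat S}^\top}(\bar\beta,\hat r).$$

The final estimator is zero outside $\hat S$, and

$$\tilde\beta_{\hat S}=\bar\beta_{\hat S}+\hat H^{-1}U(\bar\beta,\hat r). \tag{2.4}$$

If $\hat H$ is singular, we put $\tilde\beta=\bar\beta$.

### 2.2. Theoretical results

Our first theorem concerns one individual. For a vector function $\psi$ of the counts, let $\Gamma=\partial\,\mathbb E_\mu\psi/\partial(\log\mu)^\top$ be its sensitivity, with $\psi$ held fixed.

**Theorem 2.1.** *Let $h$ be balanced. The function (2.1) is bounded in $y$. For every $r>0$ and every $a>0$, at $\mu=ah$,*

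$$\mathbb E\psi=0,\qquad \Gamma=\mathcal C(w),\qquad \mathcal C(w)\preceq\operatorname{Var}\psi\preceq\Big(1+\frac1{rT}\Big)\mathcal C(w).$$

*The first identity also holds when $\psi$ is computed with a wrong value of $r$.*

The proof is in Appendix A. The next theorem shows that the constant cannot be lowered by any method. It holds for every $n$ and needs no balance condition. Let $\mathcal I^\infty=(r/n)\sum_iX_i^\top PX_i$, the limit of $\mathcal I$ as all effects tend to infinity.

**Theorem 2.2.** *Let $\beta^0$ be supported on $S$, and suppose that $\mathcal I^\infty_S$ is invertible. Fix $\xi\in\mathbb R^S\setminus\{0\}$ and $A,B>0$, and put*

$$\delta=\frac{(\mathcal I_S^\infty)^{-1}\xi}{\{\xi^\top(\mathcal I_S^\infty)^{-1}\xi\}^{1/2}}.$$

*Every estimator $\hat\theta$, even one that uses $r$ and $S$, satisfies*

$$\sup\ \mathbb E\min\Big\{\frac{n(\hat\theta-\xi^\top\beta_S)^2}{\xi^\top\mathcal I_S^{-1}\xi},\ 4B^2\Big\}\ \ge\ \Big(\frac{rT}{rT+1}+\frac{\pi^2}{B^2}\Big)^{-1}.$$

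*The supremum is over $\beta=\beta^0+\tau\delta$ with $|\tau|\le B/\sqrt n$ and over effects with $\min_i a_i\ge A$, and $\mathcal I$ is evaluated at $(\beta,a)$.*

The proof is in Appendix B. For $T\ge3$, Theorem 2.1 cannot hold without some restriction on $h$: when all but two entries of $h$ tend to zero, the panel degenerates to two periods. For arbitrary $h$ we have the following result, proved in Appendix C.

**Proposition 2.3.** *For every $h$ there is a square integrable function of the counts, not depending on $a$, such that for all $a>0$ its mean is zero, its sensitivity $\Gamma$ is symmetric, and*

$$\operatorname{Var}\preceq c_1\Gamma,\qquad \Gamma\succeq\mathcal C(w)/c_2 .$$

*One may take $(c_1,c_2)=(1+\frac1{2r},\,T-1)$. If $r>3$, one may also take $(c_1,c_2)=(1+\frac{2}{r-3},\,1)$.*

The sandwich covariance of the resulting estimating equation is at most $c_1c_2\,\mathcal I_S^{-1}/n$. Thus, for fixed $T$, the loss exceeds one by an amount of order $1/r$ on every design.

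We now turn to the estimators, for which we use the following conditions.

- **C1.** The set $S$ contains the support of $\beta^*$, and $s=|S|\ge1$.
- **C2.** $\|x_{it}-x_{il}\|_\infty\le R$ for all $i,t,l$.
- **C3.** $s^5\log^2(pn)=o(n)$.
- **C4.** For some $c>1$ and $\phi_0>0$, we have $\delta^\top\mathcal I\delta\ge\phi_0^2\|\delta_S\|_2^2$ whenever $\|\delta_{S^c}\|_1\le\frac{c+1}{c-1}\|\delta_S\|_1$.
- **C5.** For some $\eta>0$, every $h_i=h_i(\beta^*)$ satisfies $\|\mathcal C(h_i)\|\le(2-\eta)\min h_i$.

Condition C4 is the restricted eigenvalue condition of Bickel et al. (2009), and it is the only one that involves the effects. For $T=2$, C5 only asks that $|(x_{i1}-x_{i2})^\top\beta^*|$ be bounded. For any $T$, it holds if $\max h_i\le(2-\eta)\min h_i$.

**Theorem 2.4.** *Assume C1, C2 and C4. For $\alpha\in(0,1)$, let*

$$\lambda=cR\sqrt{\frac{2\log(2p/\alpha)}{n}},\qquad M=\frac{84\,c^2\,T(T-1)(1+r)}{(c-1)^2}\cdot\frac{\lambda s}{\phi_0^2}.$$

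*If $RM\le1$, then with probability at least $1-2\alpha$ a minimizer in (2.3) exists, and every minimizer satisfies*

$$\|\hat\beta-\beta^*\|_1\le M,\qquad |L(\hat\beta)-L(\beta^*)|\le\lambda M .$$

The proof is in Appendix D. These are the orders that Xie and Xiao (2020) obtain without individual effects. Here the penalty level is fully known, and no balance condition is needed.

**Theorem 2.5.** *Let $n\to\infty$ with $T,r,R,c,\phi_0,\eta$ fixed, while the design, $\beta^*$ and the effects may vary with $n$. Assume C1–C5, take $\alpha=1/n$, and suppose that $\mathbb P(\hat S=S)\to1$. Then, for any nonzero vectors $\xi=\xi_n\in\mathbb R^S$,*

$$\frac{\sqrt n\,\xi^\top(\tilde\beta-\beta^*)_S}{\sigma_n}\ \Rightarrow\ \mathrm N(0,1),$$

*where the deterministic numbers $\sigma_n$ satisfy*

$$\xi^\top\mathcal I_S^{-1}\xi\ \le\ \sigma_n^2\ \le\ \Big(1+\frac1{rT}\Big)\,\xi^\top\mathcal I_S^{-1}\xi .$$

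The proof is in Appendix E.

**Remark 2.6.** When $p$ is small enough for C3, one can take $\hat S=S=\{1,\dots,p\}$. Otherwise take $\hat S=\{j:|\hat\beta_j|>\epsilon_n\}$ with $\epsilon_n\ge M$. By Theorem 2.4, this recovers the support with probability tending to one if all nonzero coefficients exceed $2\epsilon_n$ in absolute value.

**Remark 2.7.** Theorem 2.5 holds along every admissible sequence of parameters, so the supremum in Theorem 2.2 is asymptotically at most $1+1/(rT)$ for $\tilde\beta$ whenever those parameters are admissible. Letting $n\to\infty$ and then $B\to\infty$, the two bounds meet. In this sense $1+1/(rT)$ is the exact minimax cost of the effects. It does not increase when $r$ is unknown.

## 3. An exact numerical comparison

Take $T=2$, $r=1$ and $\beta^*=0$, with the same covariates for all individuals. Suppose that a fraction $\epsilon$ of them have effect $1/\epsilon$ and the rest have effect $1$. We compare asymptotic variances, divided by the Cramér–Rao bound. Bars denote averages over individuals, and $q=a/(1+a)$.

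The fixed-effects Poisson score is $Py$. It has sensitivity $aP$ and variance $(a+a^2)P$, so its ratio is $\bar q\,\overline{(a+a^2)}/\bar a^{\,2}$.

The function (2.1) equals $3Py/(y_1+y_2+2)$. It has sensitivity $qP$ and variance $V(q)P$, where

$$V(q)=\frac32-3(1-q)-\frac{3(1-q)^2}{q^2}\{q+\log(1-q)\}.$$

Its ratio is $\bar V/\bar q$. The table evaluates these two formulas; no simulation is involved.

| $\epsilon$ | 1 | 0.1 | 0.01 | 0.001 |
|---|---|---|---|---|
| Fixed-effects Poisson | 1.00 | 1.92 | 13.1 | 126 |
| Estimating function (2.1) | 1.16 | 1.20 | 1.17 | 1.16 |

The Poisson estimator is slightly better when all effects are equal, but its ratio is unbounded as $\epsilon\to0$. By Theorem 2.1, the ratio of (2.1) never exceeds $1.5$, whatever the effects.

## 4. Conclusion

Arbitrary individual effects can be removed from the NBR without changing the order of the $\ell_1$ error. Their worst-case cost in variance is exactly $1+1/(rT)$ for two periods and for balanced longer panels. For unbalanced means with $T\ge3$, we have determined the cost only up to the constants of Proposition 2.3, and only at the level of estimating functions. Whether $1+1/(2r)$ bounds it on every design remains open.

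## Appendix A. Proof of Theorem 2.1

We use the classical expansion in Meixner polynomials (see Morris, 1982).

**Lemma A.1.** *Let $y_t\sim\mathrm{NB}(r,\mu_t)$ be independent, and let $f(y)$ be square integrable. Write the mean of $f$ under the means $\mu_t(1+\varepsilon_t)$ as $\sum_kc_k\varepsilon^k$ for small $\varepsilon$, where $k$ runs over multi-indices. Then*

$$\mathbb Ef^2=\sum_kc_k^2\prod_t\frac{k_t!}{(r)_{k_t}\,q_t^{k_t}} .$$

*Proof.* For one coordinate, the likelihood ratio is

$$\Lambda_\varepsilon=(1+\varepsilon)^y(1+q\varepsilon)^{-y-r}=\sum_k\varepsilon^kM_k(y),$$

where $M_k$ is a polynomial of degree $k$. Summing the negative binomial series gives $\mathbb E\Lambda_\varepsilon\Lambda_{\varepsilon'}=(1-q\varepsilon\varepsilon')^{-r}$. Hence the $M_k$ are orthogonal, with $\mathbb EM_k^2=(r)_kq^k/k!$. They are complete because $y$ has an exponential moment. Since $c_k=\mathbb E[f\prod_tM_{k_t}(y_t)]$, the claim is Parseval's identity. ∎

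Put $z=a/r$ and $Q=\mathcal C(q)$, so that $\mathcal C(w)=rQ$. Since $1/q_t=1+1/(zh_t)$, on $\mathcal H$ we have

$$Q=zN(I+zN)^{-1}. \tag{A.1}$$

**Step 1: the mean.** Let $v\in\mathcal H$ be an eigenvector of $N$ with eigenvalue $\nu$. Then

$$v^\top\psi=(\rho+1)\int_0^1(1-u)^\rho\sum_tv_t\frac{\nu}{h_t}\,y_t\prod_l\Big(1-\frac{u\nu}{h_l}\Big)^{y_l-1\{l=t\}}du .$$

Balance gives $0<\nu/h_l\le2$, so every factor in the product has modulus at most one. Moreover $\int_0^1\omega y|1-u\omega|^{y-1}du\le2$ for $0<\omega\le2$. Hence $\psi$ is bounded.

For $y\sim\mathrm{NB}(r,rm)$ and $0\le\omega\le2$,

$$\mathbb E(1-\omega)^y=(1+\omega m)^{-r},\qquad \mathbb E\,y(1-\omega)^{y-1}=rm(1+\omega m)^{-r-1}. \tag{A.2}$$

Let the means be $ah_t(1+\varepsilon_t)$, and put $\chi=z\nu$. By (A.2),

$$\mathbb E\,v^\top\psi=(\rho+1)r\int_0^1(1-u)^\rho\sum_t\frac{v_t\,\chi(1+\varepsilon_t)}{1+u\chi(1+\varepsilon_t)}\prod_l\{1+u\chi(1+\varepsilon_l)\}^{-r}du. \tag{A.3}$$

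At $\varepsilon=0$ the sum vanishes for every $u$, because $\sum_tv_t=0$. This proves $\mathbb E\psi=0$, whatever value of $\rho$ is used in the weight $(\rho+1)(1-u)^\rho$.

**Step 2: the Taylor coefficients.** Let $\gamma=u\chi/(1+u\chi)$. Using $\sum_tv_t=0$ again, the integrand in (A.3) equals

$$-\frac{(1-u)^\rho}{u(1+u\chi)^{\rho+1}}\sum_t\frac{v_t}{1+\gamma\varepsilon_t}\prod_l(1+\gamma\varepsilon_l)^{-r}.$$

For $|k|=d\ge1$, the coefficient of $\varepsilon^k$ in the last sum, including the product, is

$$(-\gamma)^d\,\frac{k^\top v}{r}\prod_l\frac{(r)_{k_l}}{k_l!}.$$

The substitution $u'=(1+\chi)u/(1+u\chi)$ gives

$$\int_0^1\frac{u^{d-1}(1-u)^\rho}{(1+u\chi)^{d+\rho+1}}\,du=\frac{\mathrm B(d,\rho+1)}{(1+\chi)^d}.$$

By (A.1), $Qv=\frac{\chi}{1+\chi}v$. By linearity, for every $x\in\mathcal H$ the coefficient of $\varepsilon^k$ in $\mathbb E\,x^\top\psi$ is therefore

$$c_k=(-1)^{d-1}\,b_d\,(k^\top Q^dx)\prod_l\frac{(r)_{k_l}}{k_l!},\qquad b_d=(\rho+1)\mathrm B(d,\rho+1)=\frac{(d-1)!}{(\rho+2)_{d-1}}. \tag{A.4}$$

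Taking $d=1$ gives $\Gamma=rQ=\mathcal C(w)$.

Put $\kappa_t=1/q_t$. Lemma A.1 and (A.4) yield

$$\operatorname{Var}(x^\top\psi)=\sum_{d\ge1}b_d^2\,\frac{(\rho)_d}{d!}\,E_d,\qquad E_d=\mathbb E\Big[(k^\top Q^dx)^2\prod_t\kappa_t^{k_t}\Big]. \tag{A.5}$$

Here $k$ is multinomial with $d$ trials and a random probability vector $D\sim\mathrm{Dirichlet}(r,\dots,r)$. The term $d=1$ equals $r\,x^\top Qx$, which proves the lower bound on the variance.

**Step 3: the key inequality.** We claim that

$$E_d\le C_d\,x^\top Qx,\qquad C_d=\frac{d(d+\rho)}{T(\rho+1)}. \tag{A.6}$$

For $d=1$ this is an equality, so let $d\ge2$. Put $\theta=1/(z\|N\|)$ and $K=1+2\theta$. By (A.1), $\|Q\|=1/(1+\theta)$. Balance says exactly that $\kappa_t\le K$ for all $t$, so $\kappa_t\in[1,K]$.

Now let $v=Q^dx\in\mathcal H$ and $W=\sum_t\kappa_tv_t^2$. Then $W\ge\|v\|_2^2$ and $W=x^\top Q^{2d-1}x$. Writing $k$ as a sum of $d$ draws that are independent given $D$, we obtain

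$$E_d=d\,\mathbb E\Big[\Big(\sum_tD_t\kappa_tv_t^2\Big)(D^\top\kappa)^{d-1}\Big]+d(d-1)\,\mathbb E\Big[\Big(\sum_tD_t\kappa_tv_t\Big)^2(D^\top\kappa)^{d-2}\Big].$$

We have $D^\top\kappa\le K$ and $\mathbb ED_t=1/T$. For any vector $f$,

$$\mathbb E(D^\top f)^2=\frac{\|f\|_2^2+r(\sum_tf_t)^2}{T(\rho+1)}. \tag{A.7}$$

Take $f_t=\kappa_tv_t$, so that $\|f\|_2^2\le KW$. Since $\sum_tv_t=0$ and $|\kappa_t-1-\theta|\le\theta$,

$$\Big(\sum_tf_t\Big)^2=\Big(\sum_t(\kappa_t-1-\theta)v_t\Big)^2\le T\theta^2W .$$

Consequently,

$$\begin{aligned}
E_d&\le\frac dT\,K^{d-1}W+\frac{d(d-1)}{T(\rho+1)}\,K^{d-2}(K+\rho\theta^2)W\\
&\le C_d\{K^{d-1}+(d-1)\theta^2K^{d-2}\}W\\
&\le C_d(K+\theta^2)^{d-1}W .
\end{aligned}$$

Finally, $K+\theta^2=(1+\theta)^2$ and $W\le(1+\theta)^{-(2d-2)}x^\top Qx$. This proves (A.6).

**Step 4: summation.** Since $(\rho)_d(\rho+d)=\rho(\rho+1)(\rho+2)_{d-1}$, we have $b_d^2(\rho)_dC_d/d!=rb_d$. Also,

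$$\sum_{d\ge1}b_d=(\rho+1)\int_0^1(1-u)^{\rho-1}du=1+\frac1\rho .$$

Now (A.5) and (A.6) give $\operatorname{Var}(x^\top\psi)\le(1+1/\rho)\,r\,x^\top Qx$ for $x\in\mathcal H$. As $\psi\in\mathcal H$, the theorem follows. ∎

## Appendix B. Proof of Theorem 2.2

Give $\tau$ the density proportional to $\cos^2\{\pi\sqrt n\,\tau/(2B)\}$ on $|\tau|\le B/\sqrt n$. Its Fisher information is $n\pi^2/B^2$. Independently, let the $\log a_i$ be i.i.d. $\mathrm N(b,\sigma^2)$.

**A more informative experiment.** For one individual, let $D\sim\mathrm{Dirichlet}(r,\dots,r)$ and $G\sim\mathrm{Gamma}(\rho,1)$ be independent, and put $Z_t=ah_tD_t$. Counts that are conditionally independent $\mathrm{Poisson}(GZ_t/r)$ have the law of our model. The passage from $Z$ to the counts does not involve $\tau$, so it suffices to bound the Bayes risk of estimators based on $Z$.

Write $Y=Z/\sum_tZ_t$. Its density, as a function of $h$, is proportional to

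$$\prod_th_t^{-r}\Big(\sum_tY_t/h_t\Big)^{-\rho}.$$

Let $f_t=x_t^\top\delta$. The score of $Y$ for $\tau$ is $\rho D^\top f-r\sum_tf_t=\rho D^\top Pf$. By (A.7), its variance is $\frac{\rho}{\rho+1}\,r\|Pf\|_2^2$.

Given $Y$, the variable $\log\sum_tZ_t$ is normal with mean $b-\log\sum_t(Y_t/h_t)$ and variance $\sigma^2$. It therefore adds information at most $\|f\|_\infty^2/\sigma^2$.

Since $\delta^\top\mathcal I_S^\infty\delta=1$, the total Fisher information is at most $n\rho/(\rho+1)+C/\sigma^2$, where $C$ does not depend on $\tau$, $b$ or $\sigma$.

**The Bayes risk.** Let $\hat\tau$ be $(\hat\theta-\xi^\top\beta_S^0)/\xi^\top\delta$, clipped to the support of the prior. Put $J=n(\hat\tau-\tau)^2\le4B^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk below by the reciprocal of the sum of the prior information and the average Fisher information. It gives

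$$\mathbb EJ\ge\Big(\frac{\rho}{\rho+1}+\frac{\pi^2}{B^2}+\frac{C}{n\sigma^2}\Big)^{-1}.$$

Let $q_*=\min_{i,t}q_{it}$. By (1.1), $\mathcal I\succeq q_*\mathcal I^\infty$. Also $(\xi^\top\delta)^2=\xi^\top(\mathcal I_S^\infty)^{-1}\xi$. Hence the loss in the theorem is at least $q_*J$, and the supremum is at least

$$\mathbb EJ-4B^2\,\mathbb E(1-q_*)-4B^2\,\mathbb P(\min_ia_i<A).$$

The last two terms vanish as $b\to\infty$. Letting $\sigma\to\infty$ afterwards completes the proof. ∎

## Appendix C. Proof of Proposition 2.3

**The first pair of constants.** Let $\psi^{tl}$ be the two-period function (2.1) for periods $t$ and $l$, extended by zeros. Take $\psi=(T-1)^{-1}\sum_{t<l}\psi^{tl}$. By Theorem 2.1 its mean is zero, and by (1.1)

$$\Gamma=\frac1{T-1}\sum_{t<l}\frac{w_tw_l}{w_t+w_l}(e_t-e_l)(e_t-e_l)^\top\succeq\frac{\mathcal C(w)}{T-1}.$$

Split each $x^\top\psi^{tl}$ into two main effects and an interaction, by Hoeffding's decomposition. Each period appears in $T-1$ pairs, so the Cauchy–Schwarz inequality and Theorem 2.1 give

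$$\operatorname{Var}\psi\preceq\frac1{T-1}\sum_{t<l}\operatorname{Var}\psi^{tl}\preceq\Big(1+\frac1{2r}\Big)\Gamma .$$

**The second pair.** Let $r>3$. For $q'$ in the open complex unit polydisc, define

$$F_t(q')=r\Big\{q'_t-\frac{h_t(1-q'_t)}{\sum_lh_l(1-q'_l)}\sum_lq'_l\Big\}.$$

The denominator has real part at least $(1-\|q'\|_\infty)\sum_lh_l$. Hence $F$ is holomorphic and grows at most polynomially towards the boundary. Define $\psi(y)$ by

$$\sum_y\psi(y)\prod_t\frac{(r)_{y_t}}{y_t!}(q'_t)^{y_t}=F(q')\prod_t(1-q'_t)^{-r}.$$

By Cauchy's estimates, $\psi$ has polynomial growth, so it is square integrable. Its mean is $F(q')$ when the counts have parameters $q'_t$.

Take means $ah_t(1+\varepsilon_t)$, and let $\tilde w_t=(1/q_t+\varepsilon_t)^{-1}$, where $q$ corresponds to $\varepsilon=0$. Then $q_t'=\tilde w_t(1+\varepsilon_t)$ and $\tilde w_t=zh_t(1-q_t')$. Therefore, with $\mathcal E=\operatorname{diag}(\varepsilon)$,

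$$F=r\,\mathcal C(\tilde w)\,\varepsilon=r\sum_{d\ge1}(-1)^{d-1}(Q\mathcal E)^{d-1}Q\varepsilon .$$

So the mean is zero at $\varepsilon=0$, and $\Gamma=rQ$.

To bound the variance, write $Q=\operatorname{diag}(\sqrt q)\,\Pi\operatorname{diag}(\sqrt q)$, where $\Pi$ is the orthogonal projection onto the complement of $\sqrt q$. Put

$$\zeta_t=\sqrt{q_t}\,\varepsilon_t,\qquad V=\operatorname{diag}(\sqrt{q_t}\,\zeta_t),\qquad f=\Pi\operatorname{diag}(\sqrt q)\,x,$$

so that $\|f\|_2^2=x^\top Qx$. The part of $x^\top F$ of degree $d$ is $\pm r\sum_t\zeta_tA_t(\zeta)$, where $A(\zeta)=(\Pi V)^{d-1}f$.

On the torus $|\zeta_t|=1$ we have $\|A(\zeta)\|_2\le\|f\|_2$. By Parseval's identity, the coefficients $A_{t,j}$ of the polynomials $A_t$ satisfy $\sum_{t,j}A_{t,j}^2\le\|f\|_2^2$.

Let $\omega_k=\prod_tk_t!/(r)_{k_t}$. For $k_t\ge1$ we have $\omega_k\le(k_t/r)\,\omega_{k-e_t}$. Since $j/(r+j-1)$ increases in $j$, we also have $\omega_{k-e_t}\le(d-1)!/(r)_{d-1}$ when $|k|=d$. By Lemma A.1 and the Cauchy–Schwarz inequality, degree $d$ contributes

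$$r^2\sum_{|k|=d}\omega_k\Big(\sum_{t:\,k_t\ge1}A_{t,k-e_t}\Big)^2\le r^2\,\frac dr\,\frac{(d-1)!}{(r)_{d-1}}\,\|f\|_2^2$$

to the variance. Finally, $j!/(r)_j=(r-1)\int_0^1u^j(1-u)^{r-2}du$, so

$$\sum_{d\ge1}\frac{d!}{(r)_{d-1}}=(r-1)\int_0^1(1-u)^{r-4}du=1+\frac2{r-3}.\qquad∎$$

## Appendix D. Proof of Theorem 2.4

Once the curvature of the expected loss is known, we follow the localization argument of van de Geer (2008).

**Curvature.** Fix an individual and periods $t<l$. Let $\theta^*=\log(h_t/h_l)$ and $\theta=\theta^*+\Delta$. The thinned counts in (2.2) are independent $\mathrm{NB}(r,rm)$ and $\mathrm{NB}(r,rm')$ variables with $m'/m=e^\Delta$. Moreover,

$$\bar m:=\max(m,m')\ge\min(\mu_t,\mu_l)/r .$$

Using $1/(j+1)=\int_0^1(1-u)^jdu$ and (A.2),

$$\mathbb Eg(\theta)=r(m'-m)\int_0^1(1-u)\{(1+um)(1+um')\}^{-r-1}du .$$

Since $(1+u\bar m)^{-1}\ge(1-u)^{\bar m}$, the integral is at least $1/\{2(1+r)(1+\bar m)\}$. Thus $\mathbb Eg(\theta)$ has the sign of $\Delta$, vanishes at $\Delta=0$, and satisfies

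$$|\mathbb Eg(\theta)|\ge\frac{\min(w_t,w_l)}{2(1+r)}\,(1-e^{-|\Delta|}).$$

Let $\mathcal D(\delta)=L(\beta^*+\delta)-L(\beta^*)$. We integrate the last bound, and use (1.1) and $e^{-x}+x-1\ge x^2/3$ on $[0,1]$. Whenever $R\|\delta\|_1\le1$, this gives

$$\mathbb E\mathcal D(\delta)\ge\kappa_0\,\delta^\top\mathcal I\delta,\qquad \kappa_0=\frac1{3T(T-1)(1+r)}. \tag{D.1}$$

**Two events.** Each coordinate of $\nabla L(\beta^*)$ is an average of $n$ independent centered variables bounded by $R$. By Hoeffding's inequality, $\|\nabla L(\beta^*)\|_\infty\le\lambda/c$ with probability at least $1-\alpha$.

Next, let $Z=\sup_{\|\delta\|_1\le M}|\mathcal D(\delta)-\mathbb E\mathcal D(\delta)|$. Each pairwise loss is 1-Lipschitz in $(x_{it}-x_{il})^\top\delta$. Apply symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) to each pair of periods. This gives

$$\mathbb EZ\le4MR\sqrt{2\log(2p)/n}.$$

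Changing the counts of one individual changes $Z$ by at most $2MR/n$. By the bounded differences inequality, $Z\le5M\lambda$ with probability at least $1-\alpha$.

**Localization.** Work on both events. Let $\mathcal K$ be the set of $\delta$ for which the objective in (2.3) is no larger at $\beta^*+\delta$ than at $\beta^*$. It is closed, convex and contains zero. For $\delta\in\mathcal K$, convexity gives

$$-\frac\lambda c\|\delta\|_1\le\mathcal D(\delta)\le\lambda(\|\delta_S\|_1-\|\delta_{S^c}\|_1). \tag{D.2}$$

Hence $\delta$ lies in the cone of C4, and $\|\delta\|_1\le\frac{2c}{c-1}\sqrt s\,\|\delta_S\|_2$.

Suppose that some $\delta\in\mathcal K$ has $\|\delta\|_1=M$. Then (D.1), C4 and the definition of $M$ give

$$7\lambda M=\frac{\kappa_0\phi_0^2(c-1)^2M^2}{4c^2s}\le\mathbb E\mathcal D(\delta)\le\mathcal D(\delta)+Z\le6\lambda M,$$

which is impossible. So $\mathcal K$ is compact and lies in the $\ell_1$ ball of radius $M$. This gives existence and the first bound. The second follows from (D.2). ∎

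## Appendix E. Proof of Theorem 2.5

Here $M$ is of order $s\sqrt{\log(pn)/n}$. By Theorem 2.4, we may work on the event where $\hat S=S$ and $\|\hat\beta-\beta^*\|_1\le M$.

**Step 1: smoothness of $\psi$, uniformly in $y$.** Evaluating $P\operatorname{diag}(1/h)P$ at $e_t-e_l$ shows that $\|\mathcal C(h)\|\ge2h_th_l/(h_t+h_l)$. Thus C5 implies $\max h/\min h\le(2-\eta)/\eta$, and up to scale $h$ ranges over a compact set.

On this set, the eigenvalues of $N/h_l$ on $\mathcal H$ lie in a compact subinterval of $(0,2)$. By continuity there is $c_0>0$ such that $\|I-N/h_l\|\le1-c_0$ on the complexification of $\mathcal H$, for all $h$ in a fixed complex neighbourhood of the set. Consequently $\|I-uN/h_l\|\le1-c_0u$ for $u\in[0,1]$.

Since $\int_0^1y(1-c_0u)^{y-1}du\le1/c_0$, the function (2.1) is bounded uniformly in $y$ on this neighbourhood, also for complex shape parameters near $r$. It is holomorphic there. By Cauchy's estimates, its first and second derivatives in $(\log h,r)$ are bounded uniformly in $y$ on a smaller neighbourhood.

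We may therefore differentiate the identity $\mathbb E\psi=0$ of Theorem 2.1, obtaining

$$\mathbb E\,\frac{\partial\psi}{\partial(\log h)^\top}=-\mathcal C(w),\qquad \mathbb E\,\frac{\partial\psi}{\partial r}=0. \tag{E.1}$$

**Step 2: $\hat r-r=O_P(M)$.** For $\tilde y\sim\mathrm{Bin}(y,\pi_0)$ and any function $f$,

$$\frac{d\,\mathbb Ef(\tilde y)}{d\log\pi_0}=\mathbb E[\tilde y\{f(\tilde y)-f(\tilde y-1)\}].$$

For the two functions defining $G_1$ and $G_2$, the quantity in brackets is at most 2 in absolute value. So replacing $\hat\beta$ by $\beta^*$ changes $G_1$ and $G_2$ by at most $2RM$.

At $\beta^*$ the two thinned counts are i.i.d. negative binomial, with parameter $q=\min(q_{it},q_{il})$. Given their sum they are beta-binomial, which yields

$$\mathbb E[\tilde y\tilde y'\mid\Sigma]=\Sigma(\Sigma-1)\frac r{4r+2}.$$

Hence $\mathbb EG_1=\frac r{4r+2}\mathbb EG_2$ at $\beta^*$.

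Furthermore, $\mathbb P(\Sigma\ge2)=1-(1-q)^{2r}(1+2rq)\ge c_rq^2$ for some $c_r>0$. For $j\in S$, C2, C4 and (1.1) give

$$\phi_0^2\le\mathcal I_{jj}\le\frac{rR^2}n\sum_i\sum_{t<l}\min(q_{it},q_{il}).$$

By Jensen's inequality, $\mathbb EG_2$ is bounded away from zero. At $\beta^*$, both $G_1$ and $G_2$ are within $O_P(n^{-1/2})$ of their means, and the claim follows.

**Step 3: expansion.** Because $\psi$ lies in $\mathcal H$ and is invariant under rescaling of $h$, we may replace $x_{it}$ by $x_{it}-x_{i1}$. All covariates are then bounded by $R$.

Let $\delta=(\bar\beta-\beta^*)_S$ and $U^*=U(\beta^*,r)$. By Step 1, (E.1) and Hoeffding's inequality, the following hold.

- The largest entry of $\hat H-\mathcal I_S$ in absolute value is $O_P(M)$.
- The same is true of $\partial U/\partial\beta_S^\top+\mathcal I_S$ and of $\partial U/\partial r$, both evaluated at $(\beta^*,r)$.

Taylor's formula and Step 2 then give

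$$\|U(\bar\beta,\hat r)-U^*+\mathcal I_S\delta\|_\infty=O_P(M^2).$$

By C4, $\mathcal I_S\succeq\phi_0^2I$. Also $\|\hat H-\mathcal I_S\|=O_P(sM)=o_P(1)$, so $\|\hat H^{-1}\|=O_P(1)$. Substituting into (2.4),

$$(\tilde\beta-\beta^*)_S=\hat H^{-1}(U^*+e),\qquad \|e\|_\infty=O_P(M^2).$$

Normalize $\xi$ so that $\xi^\top\mathcal I_S^{-1}\xi=1$, and put $b=\mathcal I_S^{-1}\xi$. Then $\|b\|_2\le1/\phi_0$ and

$$\xi^\top\hat H^{-1}=b^\top-b^\top(\hat H-\mathcal I_S)\hat H^{-1}.$$

Since $\|U^*\|_2=O_P(\sqrt{s/n})$, we obtain

$$\sqrt n\,\xi^\top(\tilde\beta-\beta^*)_S=\sqrt n\,b^\top U^*+O_P\big(s^{3/2}M+\sqrt{ns}\,M^2\big).$$

The remainder is $o_P(1)$ by C3. The leading term is a sum of independent centered variables, each bounded by a constant times $\sqrt{s/n}$. By Theorem 2.1, its variance $\sigma_n^2$ lies between $b^\top\mathcal I_Sb=1$ and $1+1/(rT)$. Lindeberg's theorem completes the proof. ∎
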